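\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf Exact Control of Conservative Infinite-Dimensional\\ Internal Dynamics via the Timing Law Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that follows a geometric path exactly has one scalar freedom left, its timing law. This letter determines what that freedom can do to a flexible payload, modeled by linear, conservative, possibly infinite-dimensional internal dynamics with an admissible input operator and spectrum bounded away from zero. On every smooth closed path, the timing law controls the payload exactly if and only if unconstrained motion in the affine hull of the path does. The result is global in the payload state. Given enough laps, it needs only an arbitrarily small deviation from any prescribed speed profile. On every smooth open path, a sufficiently slow forward rest-to-rest motion can leave exactly zero vibration in all modes, provided the number of natural frequencies per unit interval is bounded. The rest-to-rest result extends to semilinear payloads with exactly controllable linearization. For closed paths and exactly controllable linear payloads, a sampled speed gain makes guiding-vector-field control globally convergent with bounded internal state, although the internal dynamics are not input-to-state stable.
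\end{abstract}

\section{INTRODUCTION}
\noindent Aerial robots, cranes, and manipulators often carry something that vibrates, such as a cable, a boom, or a liquid. When the mission fixes the route, the carrier cannot swerve to calm its payload. It can only go faster or slower. The question is how much control over the payload survives this restriction.

Guiding vector fields (GVFs) solve the kinematic path-following problem, globally so when a virtual coordinate is added~\cite{yao}. Van Gool, de Marina, Jayawardhana, and Ahmed~\cite{fgc} combine them with model inversion into flatness-based geometric control (FGC); see~\cite{kvalheim} for related results on second-order systems. FGC assumes that the internal dynamics are finite-dimensional and input-to-state stable (ISS). An undamped cable is neither.

Differential flatness, in turn, yields exact motion planning for heavy chains and some fluid tanks~\cite{chain,tank}. There the route of the carrier is an outcome of the design and cannot be prescribed. Input shaping~\cite{shaping} has the same limitation, since convolving the coordinates of a curved path deforms it.

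Using the timing law as a control input is an established idea. Aguiar, Hespanha, and Kokotovi\'c showed that it removes the bound on tracking performance imposed by unstable zero dynamics~\cite{ahk05,ahk08}. Da\v{c}i\'c, Ne\v{s}i\'c, and Kokotovi\'c used it to stabilize zero dynamics while the path error falls below a prescribed constant~\cite{dacic}. These are the closest precedents, and they are finite-dimensional. For partial differential equations, switching control~\cite{zuazua} also acts in one input direction at a time, but its input is linear and is not tied to a curve. We are not aware of an exact controllability result for a distributed payload whose carrier moves forward on a prescribed curve.

Two obstacles stand in the way. An isotropic payload has multiple eigenvalues, so no scalar input of fixed direction controls it. The tangent of a curved path does rotate, but the rotation couples different modes. With infinitely many modes, this coupling can destroy exact controllability of the linearization at \emph{every} constant speed (Remark~\ref{rem:sweep}). The approach taken here sweeps the speed slowly through a narrow band, which averages out all such couplings in operator norm.

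The contributions concern linear conservative internal dynamics, as specified in Section~\ref{sec:model}, and smooth paths. (i) On a closed path, timing alone gives global exact controllability if and only if free motion in the affine hull of the path does, and it does so arbitrarily near any prescribed speed (Theorem~\ref{thm:closed}). (ii) On an open path, sufficiently slow rest-to-rest motion without residual vibration is possible whenever the number of natural frequencies per unit interval is bounded (Theorem~\ref{thm:open}). (iii) Under exact controllability, the second result extends to semilinear payloads, and the first replaces the ISS assumption of FGC (Propositions~\ref{prop:nonlinear} and~\ref{prop:feedback}).

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} contains the results and their proofs, Section~\ref{sec:examples} treats cables, strings, and tanks, and Section~\ref{sec:conclusion} lists what remains open.

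\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Notation}
\noindent The Euclidean norm is $|\cdot|$, and $^*$ denotes the adjoint. Real spaces are complexified when needed. The Sobolev spaces are $H^k$ and $H_0^k$. For a function on $[0,T]$, $T\geq1$, set
\[
[h]_k:=\sup_{0\leq a\leq T-1}\|h\|_{H^k(a,a+1)}.
\]
Constants $C$ may change from line to line and, except in Section~\ref{sec:gvf}, do not depend on $T$. The \emph{Schur test} is the fact that a block matrix has norm at most $s$ if the norms of its blocks sum to at most $s$ along every row and column.

\subsection{Conservative Internal Dynamics}\label{sec:model}
\noindent As in~\cite{fgc}, the agent cancels the drift acting on its position $\xi\in\R^n$, including the reaction of the payload. What remains is
\begin{equation}\label{eq:system}
\xi^{(\rho)}=v,\qquad \dot\eta=A\eta+Bv,\qquad \rho\geq2,
\end{equation}
with $\eta$ in a real Hilbert space $X$. A payload driven by the acceleration has $\rho=2$, and its $(\rho-2)$-th time derivative obeys~\eqref{eq:system} for larger $\rho$.

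Throughout, $A$ is skew-adjoint with bounded inverse, so $e^{At}$ is unitary. The operator $B:\R^n\to D(A)'$ is \emph{admissible}, i.e.,
\[
\Big\|\int_0^1e^{-At}Bv\dd t\Big\|\leq C_B\|v\|_{L^2(0,1)}.
\]
Equivalently, $\|B^*e^{At}p\|_{L^2(0,1)}\leq C_B\|p\|$~\cite[Ch.~4]{tw}. Summing over unit intervals gives, for $t\leq T$,
\begin{equation}\label{eq:adm}
\Big\|\int_0^te^{-As}Bv\dd s\Big\|\leq C\sqrt T\,\|v\|_{L^2(0,T)}\leq CT[v]_0.
\end{equation}

\begin{definition}[Exact controllability]
The pair $(A,B)$ is \emph{exactly controllable} if, for some $\tau>0$, inputs in $L^2(0,\tau)$ steer $\eta=0$ to every point of $X$.
\end{definition}
By duality~\cite[Ch.~11]{tw}, this holds if and only if there are $\tau,\kappa>0$ with
\begin{equation}\label{eq:obs}
\int_0^\tau|B^*e^{At}p|^2\dd t\geq\kappa\|p\|^2\qquad\text{for all }p\in X.
\end{equation}
The following standard consequence is proved for completeness.

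\begin{lemma}[Spectrum]\label{lem:spectrum}
If $(A,B)$ is exactly controllable, there is an orthonormal basis $(x_j)$ with $Ax_j=i\omega_jx_j$. The vectors $\beta_j:=B^*x_j$ are bounded, and so is the number of indices $j$ with $\omega_j$ in any unit interval.
\end{lemma}
\begin{proof}
Let $P$ be the spectral projection of $-iA$ on a unit interval with midpoint $a$. For $\omega$ in that interval, $|\int_0^1e^{i(a-\omega)t}\dd t|\geq\frac12$. Admissibility applied to inputs $e^{iat}z$, $z\in\C^n$, therefore gives $\|PB\|\leq2C_B$. If $p_1,\dots,p_N$ are orthonormal in the range of $P$, then~\eqref{eq:obs} and Bessel's inequality give
\[
N\kappa\leq\int_0^\tau\sum_l|(PB)^*e^{At}p_l|^2\dd t\leq4n\tau C_B^2.
\]
So the rank of $P$ is uniformly bounded, and the claims follow.
\end{proof}

\subsection{Paths and Timing Laws}
\noindent A \emph{path} is a $C^\infty$ map $f$ into $\R^n$ with $f'\neq0$. It is \emph{closed} if it is periodic on $\R$, and \emph{open} if it is defined on $[0,1]$. Self-intersections and straight pieces are allowed. A \emph{timing law} is a function $w\in H^\rho(0,T)$ with $\dot w>0$ on $(0,T)$. It acts on~\eqref{eq:system} through $\xi=f(w)$.

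Let $V$ be the span of the tangents $f'(s)$. Along the path $v$ takes values in $V$, so only the restriction $B|_V$ matters. In the proofs of Sections~\ref{sec:closed}--\ref{sec:nonlinear} we accordingly take $V=\R^n$.

For a smooth function $\bar w$, define the remainder
\[
\mathcal R(u):=f(\bar w+u)-f(\bar w)-f'(\bar w)u.
\]
On a unit interval and for $k\geq1$, the space $H^k$ is an algebra on which composition with $f$ is smooth. Hence, for small $u,\tilde u$ and in the $H^k$ norm,
\begin{equation}\label{eq:rem}
\|\mathcal R(u)-\mathcal R(\tilde u)\|\leq C(\|u\|+\|\tilde u\|)\|u-\tilde u\|,
\end{equation}
where $C$ depends only on $f$, $k$, and bounds on $\bar w',\dots,\bar w^{(k)}$.

\section{PROPOSED APPROACH: CONTROL THROUGH THE TIMING LAW}\label{sec:main}
\subsection{Exact Controllability on Closed Paths}\label{sec:closed}
\noindent Let $f$ be closed. The nominal motion is $\xi=f(w_0+t)$, so the parameterization of $f$ encodes an arbitrary speed profile, however fast. Suppose for now that $(A,B)$ is exactly controllable, and define
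\[
\mathcal Eh:=\frac1T\int_0^Te^{-At}Bh^{(\rho)}\dd t,\quad y_p(t):=B^*e^{At}A^{-\rho}p.
\]
Then $\eta(T)=e^{AT}(\eta(0)+T\mathcal E\xi)$, and admissibility gives
\begin{equation}\label{eq:bounds}
\|\mathcal Eh\|\leq C[h]_\rho,\qquad [y_p]_\rho\leq C\|p\|.
\end{equation}

Fix a nonzero cutoff $\zeta\geq0$ in $C_c^\infty(0,1)$ and write $\zeta_T(t)=\zeta(t/T)$. For a matrix function $M(t)$, define
\[
G_T[M]\,p:=\mathcal E(\zeta_TMy_p).
\]
This is a Gramian with a smooth time cutoff, as in~\cite{ez}. If $M$ is constant and positive definite, the Leibniz rule gives
\[
\langle G_T[M]p,p\rangle=\frac1T\int_0^T\!\zeta_T|M^{1/2}B^*e^{At}p|^2\dd t+O\Big(\frac{\|p\|^2}{T}\Big).
\]
The weight $\zeta_T$ is bounded below on an interval of length proportional to $T$. Applying~\eqref{eq:obs} on its subintervals of length $\tau$ yields $\kappa_0>0$ such that, for large $T$,
\begin{equation}\label{eq:coercive}
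\langle G_T[M]p,p\rangle\geq2\kappa_0\|p\|^2.
\end{equation}

A timing perturbation, however, only has access to the rank-one matrix $f'f'^\top$. To replace this matrix by its mean, the speed is swept. Let $\Theta(s)$ be the positive multiple of $\exp(-1/(s(1-s)))$ with $\sup|\Theta'|=\frac14$. Choose $\zeta$ supported in a compact interval on which $\Theta''\neq0$. For $0<\delta\leq\frac12$, set
\begin{equation}\label{eq:sweep}
w_T(t):=w_0+t+\delta T\,\Theta(t/T).
\end{equation}
Each derivative of $w_T$ is bounded uniformly in $w_0$, $\delta$, and $T$.

\begin{lemma}[Averaging by a Sweep]\label{lem:sweep}
Let $(A,B)$ be exactly controllable, and let $M$ be a smooth periodic matrix function with mean $\bar M$. For fixed $\delta$ and uniformly in $w_0$,
\[
\big\|G_T[M(w_T)]-G_T[\bar M]\big\|\to0,\qquad \|\mathcal Ef(w_T)\|\to0
\]
as $T\to\infty$.
\end{lemma}
\begin{proof}
By~\eqref{eq:bounds}, the two quantities are at most $C\|M\|_{C^\rho}$ and $C\|f\|_{C^\rho}$. After truncating the Fourier series, it suffices to treat single harmonics $M=M_\mu e^{i\mu w}$ and $f=f_\mu e^{i\mu w}$ with $\mu\neq0$. Then $w_0$ contributes only a factor of modulus one. Constants may now depend on $\mu$ and $\delta$. Put
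\[
\Psi_\lambda(s):=\mu\big(s+\delta\Theta(s)\big)-\lambda s.
\]
After $\rho$ integrations by parts, the $(j,l)$ entry of $G_T[M(w_T)]$ in the basis of Lemma~\ref{lem:spectrum} has modulus
\[
\Big|\frac{\omega_j}{\omega_l}\Big|^\rho\,|\beta_j^*M_\mu\beta_l|\,\Big|\int_0^1\zeta e^{iT\Psi_\lambda}\dd s\Big|,\qquad\lambda=\omega_j-\omega_l.
\]
The function $\Psi_\lambda''=\mu\delta\Theta''$ does not depend on $\lambda$ and is bounded away from zero on the interval supporting $\zeta$. Van der Corput's lemma~\cite[Ch.~VIII]{stein} therefore bounds the integral by $CT^{-1/2}$ for all $\lambda$. If $|\lambda|\geq4|\mu|$, then $|\Psi_\lambda'|\geq|\lambda|/2$, and repeated integration by parts bounds it by $C(T|\lambda|)^{-\rho-2}$. Moreover, $|\omega_j/\omega_l|\leq1+\|A^{-1}\||\lambda|$. So each entry is at most
\[
CT^{-1/2}(1+|\omega_j-\omega_l|)^{-2}.
\]
Lemma~\ref{lem:spectrum} and the Schur test give the first limit.

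For the second, note that
\[
(e^{i\mu w_T})^{(\rho)}=\big(a(t/T)+O(1/T)\big)e^{i\mu w_T}
\]
with $a=(i\mu(1+\delta\Theta'))^\rho$. By~\eqref{eq:adm}, the error term contributes $O(1/T)$. The $j$-th coordinate of the remaining part is at most $C|\int_0^1a\,e^{iT\Psi_{\omega_j}}\dd s|$. For $|\omega_j|\geq4|\mu|$, one integration by parts bounds this by $C/(T|\omega_j|)$, and $\sum_j\omega_j^{-2}<\infty$. Only finitely many indices remain. For each of them, $\Psi'_{\omega_j}$ is analytic and nonconstant on $(0,1)$. Remove intervals of small total length around its zeros and around the endpoints, and integrate by parts on the rest. This shows that the integral tends to zero.
\end{proof}

\begin{theorem}[Timing Is as Good as Free Motion]\label{thm:closed}
For system~\eqref{eq:system} and a closed path $f$, the following are equivalent.

(a) The pair $(A,B|_V)$ is exactly controllable.

(b) Any $\eta_0\in X$ is steered to any $\eta_1\in X$ by some timing law.

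(c) There is $c>0$, and for each $\delta\in(0,\frac12]$ there is $T_\delta$, with the following property. If $T\geq T_\delta$, $w_0\in\R$, and
\begin{equation}\label{eq:ball}
\|\eta_1-e^{AT}\eta_0\|\leq c\,\delta T,
\end{equation}
then $\eta_0$ is steered to $\eta_1$ in time $T$ by a timing law $w=w_0+t+\theta$ with
\[
\theta\in H_0^\rho(0,T),\qquad\sup|\dot\theta|\leq\delta,\qquad[\dot\theta]_{\rho-1}\leq\delta.
\]
\end{theorem}
\begin{proof}
Since $e^{AT}$ is unitary, (c) implies (b). Under (b), $X$ is the union of the subspaces reachable from zero at integer times with $V$-valued $L^2$ inputs. Each is the range of a bounded operator. By Baire's theorem and the open mapping theorem one of them is $X$, which is (a).

Assume (a), and let $M=f'f'^\top$. Its mean is positive definite because the tangents span $V$. By~\eqref{eq:coercive} and Lemma~\ref{lem:sweep}, the operator $G:=G_T[M(w_T)]$ is coercive for large $T$. Hence it is invertible with $\|G^{-1}\|\leq1/\kappa_0$, where $\kappa_0$ does not depend on $\delta$.

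We look for $w=w_T+u_p$, where
\[
u_p:=\zeta_T\,f'(w_T)^\top y_p,\qquad p\in X.
\]
By~\eqref{eq:bounds} and $\rho\geq2$, both $[u_p]_\rho$ and $\sup|\dot u_p|$ are at most $C\|p\|$. Also $\mathcal E(f'(w_T)u_p)=Gp$. Put $z:=(e^{-AT}\eta_1-\eta_0)/T$ and take $\bar w=w_T$ in $\mathcal R$. The requirement $\mathcal Ef(w)=z$ becomes
\begin{equation}\label{eq:fixed}
p=G^{-1}\big(z-\mathcal Ef(w_T)-\mathcal E\mathcal R(u_p)\big).
\end{equation}

Consider the ball $\|p\|\leq c_1\delta$. By~\eqref{eq:rem} and~\eqref{eq:bounds}, we can fix $c_1>0$, independently of $\delta$, $w_0$, and $T$, so that on this ball the right side of~\eqref{eq:fixed} is $\frac12$-Lipschitz and $[u_p]_\rho,\ \sup|\dot u_p|\leq\delta/2$. Set $c:=\kappa_0c_1/4$. Then $\|z\|\leq c\delta$ by~\eqref{eq:ball}, and $\|\mathcal Ef(w_T)\|\leq c\delta$ for large $T$ by Lemma~\ref{lem:sweep}. The ball is thus mapped into itself, and~\eqref{eq:fixed} has a solution. Finally, $\theta=\delta T\Theta(t/T)+u_p$ lies in $H_0^\rho(0,T)$, and for large $T$ its first term contributes at most $\delta/2$ to each of the two bounds.
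\end{proof}

Since $\theta\in H_0^\rho$, the agent ends in the same state as under the nominal motion, so the maneuver causes no delay. The required time grows linearly with the size of the payload state. By~\eqref{eq:adm}, this order is optimal among motions with $[v]_0$ bounded.

\begin{remark}[Why the Speed Is Swept]\label{rem:sweep}
With finitely many modes one could choose a nonresonant constant speed. In general there is none. Let $(d_j)$ enumerate the positive rationals, and let $a_1=1$, $a_{j+1}=a_j+d_j+1$. Take $n=2$, modes of frequency $a_j$ with $\beta=(1,i)^\top$, modes of frequency $a_j+d_j$ with $\beta=(1,-i)^\top$, and their conjugates. The two polarizations are orthogonal and each has separated frequencies, so the pair is admissible and exactly controllable by Ingham's inequality (Section~\ref{sec:cable}). On a circle traversed at angular speed $\Omega$, a perturbation $\theta$ acts on these two modes, to first order, through its Fourier transform at $a_j+\Omega$ and $a_j+d_j-\Omega$. For every $\Omega>0$, the distance between these points tends to zero along a subsequence. The linearized endpoint map is therefore not onto, for any $\Omega$ and any $T$.
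\end{remark}

\subsection{Rest-to-Rest Motion on Open Paths}\label{sec:open}
\noindent An open path is traversed once, so there are no laps to average over. A \emph{profile} is a smooth bijection $W$ of $[0,1]$ with $W'>0$ on $(0,1)$ and with all derivatives vanishing at both ends. Write $b:=f'(W)$. The first step makes the components of $b$ independent over the entire functions.

\begin{lemma}[Choice of Profile]\label{lem:profile}
Every profile $W_0$ can be approximated in any $C^k$ norm by a profile $W$ with the following property. For some compact interval $I\subset(0,1)$, the only entire map $\varphi:\C\to\C^n$ with $b^\top\varphi=0$ on $I$ is $\varphi=0$.
\end{lemma}
\begin{proof}
The tangents span $\R^n$. So there are disjoint open intervals $J_1,\dots,J_n$, inside a compact interval $I\subset(0,1)$, such that the vectors $f'(W_0(s_i))$ are independent for any choice of $s_i\in J_i$. We modify $W_0$ on a growing open set $U\subset I$ whose closure contains none of the $J_i$, starting from $U=\emptyset$. Let $Z(U)$ be the set of meromorphic maps $\varphi$ with $b^\top\varphi=0$ on $U$, away from poles. It is a vector space of dimension at most $n$ over the field of meromorphic functions.

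Suppose $0\neq\varphi\in Z(U)$, and pick $s_i\in J_i\setminus\overline U$. For some $i$, the meromorphic function $f'(W_0(s_i))^\top\varphi(\cdot)$ is not identically zero. It is thus nonzero at real points $s$, not poles of $\varphi$, arbitrarily close to $s_i$. Fix a short open interval $J\subset J_i\setminus\overline U$ around $s_i$, and a bump function supported in $J$ and equal to one near $s_i$. Add this bump, multiplied by $W_0(s_i)-W_0(s)$, to $W$. The change tends to zero in $C^k$ as $s\to s_i$. It gives $W(s)=W_0(s_i)$, hence $b(s)^\top\varphi(s)\neq0$. So $Z(U\cup J)$ is a proper subspace of $Z(U)$. After at most $n$ steps, $Z(U)=0$.
\end{proof}

Fix such a $W$. From now on, $\zeta\geq0$ is a cutoff in $C_c^\infty(0,1)$ that is positive on $I$. In the next two lemmas, unmarked norms of functions are those of $L^2(0,1)$. Grouping nearby frequencies is familiar from generalized Ingham inequalities~\cite{am,bkl}. The additional ingredient is the rank-one weight in (a).

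\begin{lemma}[Short Exponential Sums]\label{lem:sums}
Fix $N$. There are positive constants $c_0$, $C_m$, and $\nu_0$ such that every sum $\varphi=\sum_ja_je^{i\nu_js}$ of at most $N$ terms, with $a_j\in\C^n$ and $\nu_j\in\R$, satisfies the following.

(a) $\int_0^1\zeta|b^\top\varphi|^2\dd s\geq c_0\|\varphi\|^2$.

(b) For each $m$, one can write $\varphi=\sum_je^{i\nu_js}p_j(s)$ with $\|p_j\|_{C^m[0,1]}\leq C_m\|\varphi\|$.

(c) If $\min_j|\nu_j|\geq\nu_0$, then $\|\varphi'\|\geq\frac12\min_j|\nu_j|\,\|\varphi\|$.
\end{lemma}
\begin{proof}
If a claim fails, take a sequence of counterexamples with $\|\varphi\|=1$ along which its constant degenerates. Pass to a subsequence on which the number of terms is fixed and each $|\nu_j-\nu_l|$ either stays bounded or tends to infinity. Group the frequencies at bounded distance, and pick one frequency $\bar\nu_g$ from each group. Then $\varphi=\sum_ge^{i\bar\nu_gs}p_g$.

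Each $p_g$ solves a monic linear differential equation of order at most $N$ with bounded constant coefficients. By compactness of the set of such coefficients and of unit initial data, $\|p_g\|_{C^m}\leq C\|p_g\|$ along the sequence. One integration by parts in the cross terms gives, for any fixed $C^1$ matrix function $M$,
\begin{equation}\label{eq:split}
\int_0^1\!\varphi^*M\varphi=\sum_g\int_0^1\!p_g^*Mp_g+o(1)\sum_g\|p_g\|^2.
\end{equation}
With $M$ the identity, $\sum_g\|p_g\|^2\to1$. So (b) cannot fail.

Along a further subsequence, the $p_g$ converge to solutions of constant-coefficient equations. These limits are entire and not all zero. With $M=\zeta bb^\top$, the limit of~\eqref{eq:split} is positive by Lemma~\ref{lem:profile}. So (a) cannot fail.

Finally, $i\bar\nu_gp_g+p_g'$ solves the same equation as $p_g$, so~\eqref{eq:split} also applies to $\varphi'$. When $\min_j|\nu_j|\to\infty$, it gives
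\[
\|\varphi'\|^2\geq(1-o(1))\sum_g(|\bar\nu_g|-C)^2\|p_g\|^2.
\]
So (c) cannot fail.
\end{proof}

Call a set $\Lambda\subset\R\setminus\{0\}$ \emph{relatively separated} if it has a bounded number of points in each unit interval. Let $\mathcal H^k$ denote the real scalar or vector functions in $H^k(0,1)$ that are supported in $\operatorname{supp}\zeta$. Write $h\sim\tilde h$ if
\[
\int_0^1e^{-iT\omega s}(h-\tilde h)\dd s=0\qquad\text{for all }\omega\in\Lambda.
\]
The next lemma says that, as far as the payload can tell, any displacement can be replaced by a tangential one.

\begin{lemma}[Tangential Replacement]\label{lem:replace}
Let $\Lambda$ be relatively separated and $k\geq1$. For large $T$, there is a linear map $\mathcal K$ from vector to scalar functions in $\mathcal H^k$ such that
\[
b\,\mathcal Kh\sim h,\qquad\|\mathcal Kh\|_{H^k}\leq C\|h\|_{H^k}.
\]
There is also $u_0\in\mathcal H^k$ with $(bu_0)'\sim(f\circ W)'$ and $\|u_0\|_{H^k}=O(T^{-m})$ for every $m$.
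\end{lemma}
\begin{proof}
We may assume $\Lambda=-\Lambda$. Let $N$ bound its number of points in a closed unit interval, and let $\gamma=\min(1/N,\min_\Lambda|\omega|)$. Join consecutive points of $\Lambda$ at distance less than $\gamma$. The resulting clusters $Q$ have at most $N$ points, diameter less than one, and mutual distances $d_{QQ'}\geq\gamma$. In particular, $\sum_{Q'\neq Q}d_{QQ'}^{-2}\leq C$.

Let $E_Q$ be the space of $\C^n$-valued sums with frequencies in $TQ$, let $P_Q$ be the $L^2$ projection onto it, and let $\nu_Q=T\min_Q|\omega|$. Let $Y$ be the space of families $\varphi_Q\in E_Q$ with
\[
\|\varphi\|_Y^2:=\sum_Q\nu_Q^{2k}\|\varphi_Q\|^2<\infty.
\]
Define $\Pi h:=(P_Qh)_Q$ and $S\varphi:=\zeta\,b^\top\sum_Q\varphi_Q$.

\emph{Boundedness.} Let $M$ be a matrix function in $C_c^\infty(0,1)$. For $Q\neq Q'$, Lemma~\ref{lem:sums}(b) and $m$ integrations by parts give
\begin{equation}\label{eq:cross}
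\Big|\int_0^1\varphi_Q^*M\varphi_{Q'}\Big|\leq C(Td_{QQ'})^{-m}\|\varphi_Q\|\|\varphi_{Q'}\|.
\end{equation}
Let $\zeta_1\in C_c^\infty(0,1)$ equal one on $\operatorname{supp}\zeta$. By~\eqref{eq:cross} and the Schur test,
\begin{equation}\label{eq:bessel}
\Big\|\zeta_1\sum_Q\varphi_Q\Big\|^2\leq C\sum_Q\|\varphi_Q\|^2.
\end{equation}
Differentiation is a bijection of $E_Q$. For large $T$, Lemma~\ref{lem:sums}(b),(c) gives
\begin{equation}\label{eq:bernstein}
\tfrac12\nu_Q\|\varphi_Q\|\leq\|\varphi_Q'\|\leq C\nu_Q\|\varphi_Q\|.
\end{equation}
The upper bound, the Leibniz rule, and~\eqref{eq:bessel} show that $\|S\varphi\|_{H^k}\leq C\|\varphi\|_Y$. For $h\in\mathcal H^k$, the lower bound and $k$ integrations by parts give $\nu_Q^k\|P_Qh\|\leq2^k\|P_Qh^{(k)}\|$. The dual form of~\eqref{eq:bessel} then yields $\|\Pi h\|_Y\leq C\|h\|_{H^k}$.

\emph{Invertibility.} Consider $\Gamma\varphi:=\Pi(bS\varphi)$ on $Y$. Its diagonal blocks $\varphi_Q\mapsto P_Q(\zeta bb^\top\varphi_Q)$ are self-adjoint and at least $c_0$, by Lemma~\ref{lem:sums}(a). Since $\nu_Q/\nu_{Q'}\leq Cd_{QQ'}$, estimate~\eqref{eq:cross} with $m=k+2$ bounds the other blocks, in the weighted norm, by $CT^{-2}d_{QQ'}^{-2}$. By the Schur test, $\Gamma$ has a uniformly bounded inverse for large $T$. Set $\mathcal K:=S\Gamma^{-1}\Pi$. Then $\Pi(b\,\mathcal Kh)=\Pi h$, which means $b\,\mathcal Kh\sim h$.

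\emph{The nominal residual.} Let $g=(f\circ W)'$. Define $r_Q\in E_Q$ by $\langle r_Q,\varphi'\rangle=-\langle g,\varphi\rangle$ for all $\varphi\in E_Q$. The function $g$ vanishes to infinite order at $0$ and $1$. Hence Lemma~\ref{lem:sums}(b), integration by parts, and~\eqref{eq:bernstein} give $\|r_Q\|=O(\nu_Q^{-m})$ for every $m$. So $u_0:=S\Gamma^{-1}r$ has the stated size, and for $\varphi\in E_Q$,
\[
\langle(bu_0)',\varphi\rangle=-\langle r_Q,\varphi'\rangle=\langle g,\varphi\rangle.
\]
All these constructions commute with complex conjugation, which exchanges $E_Q$ and $E_{-Q}$. Thus $\mathcal Kh$ and $u_0$ are real.
\end{proof}

\begin{theorem}[Zero Residual Vibration]\label{thm:open}
Let $f$ be an open path and $k\geq\rho$. Every profile can be approximated in $C^k$ by a profile $W$ with the following property. For each relatively separated $\Lambda$ and all sufficiently large $T$, there is $u\in H^k(0,1)$, compactly supported in $(0,1)$, such that $w(t)=(W+u)(t/T)$ is a timing law and $\xi=f(w)$ satisfies
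\begin{equation}\label{eq:moments}
\int_0^Te^{-i\omega t}\,\dot\xi(t)\dd t=0\qquad\text{for all }\omega\in\Lambda.
\end{equation}
Moreover, $\|u\|_{H^k}=O(T^{-m})$ for every $m$. For every system~\eqref{eq:system} with spectrum in $i\Lambda$, this motion gives $\eta(T)=e^{AT}\eta(0)$. In particular, a payload that starts at rest ends at rest.
\end{theorem}
\begin{proof}
Take $W$ from Lemma~\ref{lem:profile}, and $\bar w=W$ in $\mathcal R$. By~\eqref{eq:rem} and Lemma~\ref{lem:replace}, the map
\[
u\mapsto-u_0-\mathcal K\mathcal R(u)
\]
is, for large $T$, a $\frac12$-contraction of a fixed small ball of $\mathcal H^k$. Its fixed point satisfies $\|u\|_{H^k}\leq2\|u_0\|_{H^k}$. Since $k\geq2$ and $W'$ is bounded below on $\operatorname{supp}\zeta$, we have $(W+u)'>0$ on $(0,1)$ for large $T$. Differentiation preserves $\sim$ between compactly supported functions, so
\[
(f\circ(W+u))'=(f\circ W)'+(bu)'+\mathcal R(u)'\sim0.
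\]
This is~\eqref{eq:moments}. Integrating by parts gives $\int_0^Te^{-i\omega t}v\dd t=0$ on $\Lambda$. So $\int_0^Te^{-At}Bv\dd t$ is orthogonal to every eigenspace of $A$. The eigenspaces span $X$ because the spectrum is a discrete set.
\end{proof}

The timing law depends only on the frequencies. It does not depend on the mode shapes, the multiplicities, or $B$, and no controllability is assumed.

\begin{remark}[A Dichotomy]\label{rem:dichotomy}
The left side of~\eqref{eq:moments} is an entire function of $\omega$ of exponential type. By Jensen's formula it has $O(R)$ zeros in $[-R,R]$, unless the agent does not move. Now let $\Lambda=\{\omega_1<\omega_2<\cdots\}$ consist of positive frequencies whose gaps $\omega_{j+1}-\omega_j$ have a limit in $[0,\infty]$. If the limit is zero, no nonconstant motion satisfies~\eqref{eq:moments}. Otherwise Theorem~\ref{thm:open} applies to every path. For such spectra, the shape of the path has no bearing on whether~\eqref{eq:moments} can be met.
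\end{remark}

\subsection{Extension to Semilinear Internal Dynamics}\label{sec:nonlinear}
\noindent Consider mild solutions of
\begin{equation}\label{eq:semilinear}
\dot\eta=A\eta+Bv+q(\eta),
\end{equation}
where $q:X\to X$ satisfies $q(0)=0$ and, near the origin,
\[
\|q(\eta)-q(\tilde\eta)\|\leq C(\|\eta\|+\|\tilde\eta\|)\|\eta-\tilde\eta\|.
\]

\begin{proposition}[Semilinear Rest-to-Rest Motion]\label{prop:nonlinear}
Let $f$ be an open path with $(A,B|_V)$ exactly controllable, and let $W$ be given by Lemma~\ref{lem:profile}. For all large $T$, there is a timing law $(W+u)(t/T)$, with $u\in\mathcal H^\rho$ and $\|u\|_{H^\rho}\leq1/T$, that steers~\eqref{eq:semilinear} from $\eta(0)=0$ to $\eta(T)=0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:spectrum}, we may apply Lemma~\ref{lem:replace} with $\Lambda=\{\omega_j\}$ and $k=\rho$. For $z\in X$, use~\eqref{eq:coercive} to define $p=G_T[\mathrm{Id}]^{-1}z$, and set
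\[
(\mathcal Dz)(s):=T^{-1}\zeta(s)\,y_p(Ts).
\]
Then $\|\mathcal Dz\|_{H^\rho}\leq CT^{\rho-1}\|z\|$, and $h(t)=(\mathcal Dz)(t/T)$ satisfies $\int_0^Te^{-At}Bh^{(\rho)}\dd t=z$.

For $u\in\mathcal H^\rho$ with $\|u\|_{H^\rho}\leq1/T$, let $v_u$ be the input of the corresponding motion, and let $\ell_u$ be the response of~\eqref{eq:system} from zero. Integration by parts gives
\[
\ell_0(t)=-A^{-1}Bv_0(t)+\int_0^te^{A(t-s)}A^{-1}B\dot v_0\dd s,
\]
which is $O(T^{-\rho})$. Together with~\eqref{eq:adm}, this yields, on $[0,T]$,
\[
\|\ell_u\|\leq CT^{-\rho},\quad\|\ell_u-\ell_{\tilde u}\|\leq CT^{1-\rho}\|u-\tilde u\|_{H^\rho}.
\]
Since $T^{1-\rho}\to0$, Duhamel's formula for~\eqref{eq:semilinear} is a contraction on trajectories of size $O(T^{-\rho})$. Its solution $\eta_u$ obeys the same two estimates. Hence
\[
z(u):=\int_0^Te^{-At}q(\eta_u)\dd t
\]
has norm $O(T^{1-2\rho})$ and Lipschitz constant $O(T^{2-2\rho})$. On the ball of radius $1/T$, the map
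\[
u\mapsto-u_0-\mathcal K\big(\mathcal R(u)+\mathcal Dz(u)\big)
\]
therefore has size $O(T^{-2})$ and Lipschitz constant $O(T^{-1})$. At its fixed point, $(f\circ(W+u)+\mathcal Dz(u))'\sim0$. As in Theorem~\ref{thm:open}, the motion is forward and $\int_0^Te^{-At}Bv_u\dd t+z(u)=0$. The left side equals $e^{-AT}\eta_u(T)$.
\end{proof}

\subsection{Feedback With a Singularity-Free GVF}\label{sec:gvf}
\noindent We return to system~\eqref{eq:system} and a closed path, and let the agent start off the path. With the path error $\phi=\xi-f(w)$ and a gain $k_e>0$, the singularity-free GVF~\cite{yao} is
\[
\tilde\chi_\xi=f'(w)-k_e\phi,\qquad\tilde\chi_w=1+k_e\phi^\top f'(w).
\]
Insert a scalar speed gain $\sigma(t)$ into the FGC law of~\cite{fgc}:
\begin{equation}\label{eq:law}
\begin{aligned}
\dot w&=\sigma\tilde\chi_w,\qquad\varepsilon:=\sigma\tilde\chi_\xi-\dot\xi,\\
v&=(\sigma\tilde\chi_\xi)^{(\rho-1)}+\sum_{i=1}^{\rho-1}K_i\,\varepsilon^{(i-1)}.
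\end{aligned}
\end{equation}
This gives $\varepsilon^{(\rho-1)}=-\sum_iK_i\varepsilon^{(i-1)}$, and the $K_i$ are chosen to make that equation exponentially stable.

Fix $\delta$ and $T\geq T_\delta$ as in Theorem~\ref{thm:closed}, and put $r=c\delta T$. At each time $t_m=mT$, apply the theorem with $w_0=w(t_m)$, $\eta_0=\eta(t_m)$, and the target
\[
\eta_1=\max\{0,\,1-r/\|\eta_0\|\}\,e^{AT}\eta_0,
\]
understood as zero if $\eta_0=0$. Set $\sigma(t)=1+\dot\theta(t-t_m)$ on $[t_m,t_{m+1}]$. Because $\theta\in H_0^\rho$, the pieces join to a function in $H^{\rho-1}_{\mathrm{loc}}$ with $|\sigma-1|\leq\delta$.

\begin{proposition}[Global Convergence Without ISS]\label{prop:feedback}
Let $f$ be closed and $(A,B|_V)$ exactly controllable. Under~\eqref{eq:law} and from every initial state, $\phi(t)$, $\varepsilon(t)$, and $\eta(t_m)$ tend to zero exponentially, with prefactors that depend on that state. The payload state is bounded, with an ultimate bound independent of the initial state. If $\phi,\varepsilon,\dots,\varepsilon^{(\rho-2)}$ vanish initially, the agent never leaves the path and $\eta(t_m)=0$ for all $m\geq\|\eta(0)\|/r$.
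\end{proposition}
\begin{proof}
The closed loop satisfies
\begin{equation}\label{eq:cascade}
\begin{aligned}
\dot\phi&=-\sigma k_e(\mathrm{Id}+f'f'^\top)\phi-\varepsilon,\\
\dot w&=\sigma+\sigma k_e\phi^\top f'.
\end{aligned}
\end{equation}
Since $\sigma\geq\frac12$, we have $\frac{\mathrm d}{\mathrm dt}|\phi|\leq-\frac12k_e|\phi|+|\varepsilon|$. So solutions are global, and $\phi$, $\varepsilon$, and the derivatives of $\varepsilon$ are $O(e^{-\lambda t})$ for some $\lambda>0$.

On $[t_m,t_{m+1}]$, let $\hat w=w(t_m)+\int_{t_m}^t\sigma$ be the planned timing. There $\sigma$ is bounded in $H^{\rho-1}$, uniformly in $m$. Induction on $j$ in~\eqref{eq:cascade} shows that $\phi$ and $w-\hat w$ are $O(e^{-\lambda t_m})$ in $H^j$ for $j=1,\dots,\rho$. The same then holds for $\xi-f(\hat w)$. By~\eqref{eq:adm},
\[
\|\eta(t_{m+1})\|\leq\max\{0,\|\eta(t_m)\|-r\}+Ce^{-\lambda t_m}.
\]
Once the last term is below $r/2$, the norm drops by at least $r/2$ per step until it is at most $r$. From then on it is $O(e^{-\lambda t_m})$. Between samples, \eqref{eq:adm} and the uniform bound on $[f(\hat w)]_\rho$ give the ultimate bound. If the initial errors vanish, then $\xi=f(\hat w)$ and $C=0$.
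\end{proof}

\section{EXAMPLES}\label{sec:examples}
\subsection{Hanging Cable on a Closed Path}\label{sec:cable}
\noindent An agent moving in a horizontal plane carries a uniform cable of length $L$. Let $x$ be the distance from the free end. In the linear model~\cite{chain}, the relative displacement $y(x,t)\in\R^2$ obeys
\[
y_{tt}=\mathrm g\,(xy_x)_x-\ddot\xi,\qquad y(L,t)=0.
\]
Expanding in the normalized eigenfunctions gives
\begin{equation}\label{eq:modal}
\ddot y_j+\omega_j^2y_j=-\gamma_j\ddot\xi,
\end{equation}
where $\omega_j=\frac12z_j\sqrt{\mathrm g/L}$, $|\gamma_j|=2\sqrt L/z_j$, and $z_j$ is the $j$-th positive zero of the Bessel function $J_0$. The variables $\eta_j=-(\dot y_j+i\omega_jy_j)/\gamma_j$ satisfy $\dot\eta_j=i\omega_j\eta_j+\ddot\xi$. This is~\eqref{eq:system} with $\rho=2$ on the space of states with
\[
\sum_j\omega_j^2\big(|\dot y_j|^2+\omega_j^2|y_j|^2\big)<\infty.
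\]

Ingham's inequality~\cite{ingham} states that, for real frequencies $\nu_j$ at mutual distance at least $\gamma$ and for $\tau>2\pi/\gamma$, the integral $\int_0^\tau|\sum a_je^{i\nu_jt}|^2\dd t$ is comparable to $\sum|a_j|^2$. The numbers $\pm\omega_j$ are separated, so the pair is admissible and exactly controllable. The tangents of a closed planar path always span the plane. By Theorem~\ref{thm:closed}, on \emph{every} such path, arbitrarily small speed variations take the cable from any of these states exactly to any other.

The same argument covers a fleet of agents with identical cables and one shared timing law. That single scalar controls all the cables exactly if and only if the components of the stacked tangent $f'$ are linearly independent functions.

\subsection{Taut String and the Time Cost of Curvature}
\noindent A taut string with one free end and round-trip time one has $\Lambda=\pi(2\mathbb Z+1)$. Extend $\dot\xi$ by zero. Condition~\eqref{eq:moments} then says that $\sum_m(-1)^m\dot\xi(t+m)=0$ for almost every $t$. On a straight segment, any $T>2$ is achieved by $\dot w=a(t)+a(t-1)$, with $a$ a suitably normalized bump that is positive exactly on $(0,T-1)$. On the curve $f(s)=(s,s^2,\dots,s^n)$, any $n$ tangents at distinct points are independent. Each nonempty sum must then contain at least $n+1$ terms, which forces $T\geq n+1$. So the threshold for $T$ in Theorem~\ref{thm:open} necessarily depends on the path.

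\subsection{Liquid in a Circular Tank}
\noindent The linear sloshing modes excited by translating an upright circular tank of depth $h$ also obey~\eqref{eq:modal}, with $\gamma_j\neq0$ and asymptotically equidistant wave numbers $k_j$~\cite{slosh}. The shallow-water model has $\omega_j=k_j\sqrt{\mathrm gh}$, so Theorem~\ref{thm:open} gives slosh-free arrival along every horizontal path. The full dispersion relation $\omega_j^2=\mathrm gk_j\tanh(k_jh)$ has gaps tending to zero. By Remark~\ref{rem:dichotomy}, exactly slosh-free arrival is then impossible even without a path constraint.

\section{CONCLUSION}\label{sec:conclusion}
\noindent For the conservative internal dynamics~\eqref{eq:system}, confining an agent to forward motion on a closed path, at nearly prescribed speed, preserves whatever exact controllability it has in the affine hull of that path. On open paths, all modes of a relatively separated spectrum can be left at rest without deforming the path. The constructions use an exact model, the feedback samples the full payload state, and the time thresholds are not explicit. Damped and quasilinear payloads are not covered. It also remains open whether Theorem~\ref{thm:open} holds for every spectrum that allows vibration-free motion on a straight line.

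\end{document}
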